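# Consensus thresholds for increasingly stubborn voters on general networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concatenated Friedkin–Johnsen model with voting feedback, agents grow more stubborn in proportion to their distance from the result of each vote. Ohlin, Bencherki and Tegling obtained consensus on the uniformly weighted complete graph when $c\,d(0)+\theta_{\max}<1$, where $c$ is the feedback gain, $d(0)$ the initial spread of opinions and $\theta_{\max}$ the largest initial stubbornness. We treat every strongly connected network and every voting rule whose result lies between the extreme opinions. On undirected networks, $216\,\tau c\,d(0)+\theta_{\max}<1$ gives exponentially fast consensus, where $\tau$ is an explicit quantity comparable to the mixing time. On directed networks the same holds with $8\tau^2$ in place of $\tau$. The coefficient of $c\,d(0)$ is optimal up to an absolute factor on each undirected network for the midrange vote, and on mirror-symmetric networks such as cycles, tori and hypercubes for the median vote. For uniformly weighted complete graphs and the median vote, we determine exactly which bounds on $d(0)$ and $\theta_{\max}$ guarantee consensus for all group sizes.

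## I. Introduction

A group that negotiates repeatedly is subject to two competing effects. Discussion draws opinions together, while losing a vote can make a participant less willing to move. Whether the group ever agrees depends on which effect acts faster, and therefore on the network over which the discussion takes place.

The Friedkin–Johnsen (FJ) model [1] describes one discussion among agents who remain partly attached to their initial opinions. In its concatenated form, each discussion starts where the previous one ended. Conditions for consensus are given in [2] for constant stubbornness, and in [3] for stubbornness and topology that vary between issues. In both works the stubbornness is an input to the model.

Ohlin, Bencherki and Tegling [4] closed the loop by letting stubbornness increase with the distance to the median opinion. Their most general result for this mechanism, [4, Proposition III.1], is that

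$$c\,d(0)+\theta_{\max}<1 \tag{1}$$

ensures consensus on the complete graph with equal weights. They observed numerically that (1) is conservative, and left general graphs and other voting rules open. The recent work [5] covers strongly connected networks for a different feedback, in which an agent switches between full stubbornness and a fixed partial level. Stubbornness does not accumulate there, so those results do not apply to the model of [4].

We address the questions left in [4]. On complete graphs, Theorem III.1 replaces (1) by a condition that is necessary and sufficient for a guarantee covering all group sizes. Theorem III.2, the main result, gives a condition of the form (1) for all strongly connected networks and all votes lying between the extreme opinions. Theorem III.3 is a converse for the midrange vote, and for the median vote under a symmetry assumption. The last two theorems show that, on each undirected network, the best coefficient of $c\,d(0)$ valid for all such votes has the order of the mixing time.

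The main difficulty is that agents harden at different rates, so the matrices describing successive issues have no common invariant distribution. Such products are studied under the name of merging [6], and [7] treats non-decreasing environments by functional inequalities. A spectral gap estimate alone loses a logarithmic factor on passing to the maximum norm. We avoid this loss by finding a large set of agents whose opinions stay close together for a while, and then applying a maximum principle. This plan is inspired by the relation between mixing times and hitting times of large sets for time-homogeneous chains [8]–[10], and particularly by the good-set argument of [11]. The new step, Proposition III.1, carries it out for arbitrary non-decreasing stubbornness.

### A. Notation

The matrix $W=(w_{ij})\in\mathbb R^{n\times n}$, $n\ge2$, is row-stochastic, and $L=I-W$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator of a set $A$. Inequalities between vectors are entrywise, and $\operatorname{osc}f=\max_i f_i-\min_i f_i$. We often use the implication

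$$f\ge g,\quad f_i=g_i\quad\Longrightarrow\quad (Lf)_i\le (Lg)_i. \tag{2}$$

For irreducible $W$, let $\nu$ be the positive probability vector with $\nu^\top W=\nu^\top$. Put $\nu(f)=\nu^\top f$, $\nu(A)=\nu(\mathbf 1_A)$, $\langle f,g\rangle=\sum_i\nu_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. The variance and the Dirichlet form are

$$\operatorname{Var}f=\|f\|^2-\nu(f)^2,\qquad \mathcal E(f)=\langle f,Lf\rangle=\tfrac12\sum_{i,j}\nu_iw_{ij}(f_i-f_j)^2 .$$

The equation $Lf=g$ is solvable exactly when $\nu(g)=0$. We call the network *undirected* if $\nu_iw_{ij}=\nu_jw_{ji}$ for all $i,j$, that is, if $W$ arises by normalizing the rows of a symmetric matrix.

## II. Problem setup

### A. Opinion dynamics across issues

Let $y(s)\in[0,1]^n$ be the opinions at the start of issue $s=0,1,\dots$, and let $\Theta(s)=\operatorname{diag}(\theta_i(s))$ contain the stubbornness levels. The discussion follows

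$$y(s,t+1)=(I-\Theta(s))Wy(s,t)+\Theta(s)y(s),\qquad y(s,0)=y(s),$$

and its limit as $t\to\infty$ is $y(s+1)$. We keep the two assumptions of [4] throughout.

**Assumption 1.** The graph of $W$ is strongly connected.

**Assumption 2.** All $\theta_i(0)$ lie in $[0,1)$, and $\theta_{\max}:=\max_i\theta_i(0)>0$.

The limit then exists (see, e.g., [2]) and is the unique solution of

$$y(s+1)=(I-\Theta(s))Wy(s+1)+\Theta(s)y(s). \tag{3}$$

Thus $y(s+1)=V(s)y(s)$, where $V(s)=\sum_{k\ge0}((I-\Theta(s))W)^k\Theta(s)$ is stochastic and has a positive column. The intervals $[\min_i y_i(s),\max_i y_i(s)]$ are therefore nested, and their lengths $d(s)=\operatorname{osc}y(s)$ decrease strictly while positive. *Consensus* means that $d(s)\to0$.

### B. Feedback from the vote

A vote on $y(s)$ has a result $\mu(s)$. We call the vote *admissible* if always $\min_i y_i(s)\le\mu(s)\le\max_i y_i(s)$. Examples are the median (the midpoint of the two central opinions when $n$ is even), weighted means, and the *midrange* $\frac12(\min_i y_i+\max_i y_i)$. For a gain $c\in(0,1]$, the update of [4] is

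$$1-\theta_i(s+1)=(1-\theta_i(s))\,(1-c\,\delta_i(s+1)),\qquad \delta_i(s)=|y_i(s)-\mu(s)|. \tag{4}$$

Since $\delta_i(s+1)\le d(s+1)<1$, Assumption 2 persists at all issues. The quantity $u(s)=1-\max_i\theta_i(s)$ is non-increasing and satisfies

$$u(s+1)\ge u(s)\,(1-c\,d(s+1)). \tag{5}$$

In terms of the non-decreasing odds $r_i(s)=\theta_i(s)/(1-\theta_i(s))$ and $R(s)=\operatorname{diag}(r_i(s))$, equation (3) becomes

$$Ly(s+1)=R(s)\,(y(s)-y(s+1)). \tag{6}$$

### C. The time scale of the network

Define

$$\tau=\max\{\operatorname{osc}f:\ \operatorname{osc}(Lf)\le1\}. \tag{7}$$

Equivalently, $\tau=\frac12\max_{i,j}\sum_k|Z_{ik}-Z_{jk}|$ with $Z=(L+\mathbf 1\nu^\top)^{-1}$. This is Seneta's condition number from the perturbation theory of Markov chains; see [12]. We have $\tau\ge\frac12$, because $\operatorname{osc}(Lf)\le2\operatorname{osc}f$.

To cover directed networks, let $\gamma$ be the largest number with $\gamma\operatorname{Var}f\le\mathcal E(f)$ for all $f$. Let $K$ be the least positive integer satisfying the sector condition

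$$\langle f,Lg\rangle^2\le K^2\,\mathcal E(f)\,\mathcal E(g)\quad\text{for all }f,g, \tag{8}$$

and set $T=\max\{K\tau,1/\gamma\}$. The next two lemmas use standard arguments, given in Appendix A.

**Lemma II.1.** *On undirected networks $T=\tau$. In general, $\tau\le T\le8\tau^2$.*

**Lemma II.2.** *Let $G$ be a nonempty set of agents and $\beta\ge0$. If $(Lg)_i\le\beta$ for all $i\notin G$, then*
$$\max_i g_i\le\max_{i\in G}g_i+\beta\tau/\nu(G).$$

**Remark II.1.** Let $t_{\rm mix}$ be the least $t$ for which every row of $H^t$, with $H=(I+W)/2$, is within total variation distance $1/4$ of $\nu$. Then $H^{t_{\rm mix}}$ at least halves oscillations. Since $f=\frac12\sum_{k\ge0}H^kLf$ up to a constant, $\tau\le t_{\rm mix}$.

On undirected networks, $t_{\rm mix}$ is at most an absolute constant times the largest expected hitting time of a set $G$ with $\nu(G)\ge1/4$ [9], [10]. These hitting times vanish on $G$ and solve $(Lg)_i=1$ elsewhere, so Lemma II.2 bounds them by $4\tau$. Hence $\tau$ and $t_{\rm mix}$ agree up to absolute factors on undirected networks.

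## III. Conditions for consensus and for lasting disagreement

We first settle the setting of (1), then pass to general networks, and finally construct initial states from which consensus fails.

### A. The complete graph

Given $c,d\in(0,1]$ and $\theta\in(0,1)$, consider the recursion

$$x_{s+1}=x_s(1-q_s),\qquad q_{s+1}=q_s(1-x_{s+1}),\qquad x_0=cd,\quad q_0=1-\theta. \tag{9}$$

Up to a change of variables this is the two-agent system of [4], and its use as an upper bound is also due to [4]. We show that this bound loses nothing.

**Theorem III.1.** *The following are equivalent.*

*(a) For every $n\ge2$, with $W=\frac1n\mathbf 1\mathbf 1^\top$ and the median vote, all initial states with $d(0)\le d$ and $\theta_{\max}\le\theta$ lead to consensus.*

*(b) $x_s\to0$.*

*(c) $x_{s+1}<q_s$ for all $s\ge0$.*

*These statements hold whenever $cd\le\ln(1/\theta)$. When they hold, (a) is true for every admissible vote.*

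*Proof.* *Equivalence of (b) and (c).* Both sequences in (9) are positive and strictly decreasing, and their limits satisfy $x_\infty q_\infty=0$. Moreover,

$$(x_{s+2}-q_{s+1})-(x_{s+1}-q_s)=x_{s+1}(q_s-q_{s+1})>0 .$$

So $x_{s+1}-q_s$ increases strictly to $x_\infty-q_\infty$. It is always negative if $x_\infty=0$, and eventually positive otherwise.

*The logarithmic condition.* With $\vartheta_s=1-q_s$, recursion (9) gives

$$x_s-x_{s+1}=\frac{\vartheta_{s+1}-\vartheta_s}{\vartheta_s}\ge\ln\frac{\vartheta_{s+1}}{\vartheta_s}.$$

If $x_\infty>0$, then $\vartheta_s\to1$, and summation yields $x_0>\ln(1/\theta)$.

*(b) implies (a).* On the complete graph, (3) reads

$$y_i(s+1)-m(s)=\theta_i(s)\,(y_i(s)-m(s)),\qquad m(s)=\frac{\sum_j\theta_j(s)y_j(s)}{\sum_j\theta_j(s)}. \tag{10}$$

Since $m(s)$ lies between the extreme opinions, $d(s+1)\le(1-u(s))d(s)$. By (5) and induction, $c\,d(s)\le x_s$ and $u(s)\ge q_s$ for any admissible vote.

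*(a) implies (b).* Suppose that $P_1:=x_\infty>0$. Then $x_{s+1}>q_s$ for some $s$. This inequality persists for the solution $(x'_s,q'_s)$ of (9) with a slightly smaller $d'$ in place of $d$, so $P_2:=x'_\infty>0$. By induction $x_s'\le x_s$ and $q'_s\ge q_s$. Hence $x'_s/x_s\le d'/d$, and $P_2<P_1$. Put

$$P=\tfrac12(P_1+P_2),\qquad \eta=\tfrac1{10}\min\{P_2,\,P_1-P_2\}.$$

Take $n\ge5$, $y(0)=(d,d',0,\dots,0)^\top$ and $\Theta(0)=\theta I$. Agents $3,\dots,n$ always share one opinion, which is the median, so they keep the stubbornness $\theta$. Write $b=cy_3$, and for $i=1,2$ write $p_i=cy_i$ and $u_i=1-\theta_i$. By (4) and (10),

$$u_i(s+1)=u_i(s)\,(1-|p_i(s+1)-b(s+1)|),\qquad |p_i(s+1)-p_i(s)|\le u_i(s), \tag{11}$$

$$b(s+1)=(1-\lambda_s)\,b(s)+\lambda_s\,\bar p(s), \tag{12}$$

where, with $\theta_1,\theta_2,p_1,p_2$ evaluated at issue $s$,

$$\bar p(s)=\frac{\theta_1p_1+\theta_2p_2}{\theta_1+\theta_2},\qquad \lambda_s=\frac{(1-\theta)(\theta_1+\theta_2)}{(n-2)\theta+\theta_1+\theta_2}\in\Big[\frac{2(1-\theta)}n,\frac2{n\theta}\Big].$$

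In particular $0\le b(s)\le2s/(n\theta)$. For fixed $s$ and $n\to\infty$, both $b(s)$ and $m(s)$ tend to zero. Thus $(p_1(s),u_1(s))\to(x_s,q_s)$ and $(p_2(s),u_2(s))\to(x_s',q_s')$. We can therefore fix $s_0$ such that, for all large $n$ and $i=1,2$,

$$|p_i(s_0)-P_i|<\eta/2,\qquad u_i(s_0)<\eta^2/4 .$$

Suppose there is a first issue $S>s_0$ with $|p_i(S)-P_i|>\eta$ for some $i\in\{1,2\}$. Consider $s_0\le s<S$. Below, the required size of $n$ does not depend on $S$.

If $s\le\sqrt n$, then $b(s)\le\eta$ for large $n$, and hence $|p_i(s)-b(s)|\ge\eta$ for $i=1,2$.

Throughout $s_0\le s<S$, the weights $\theta_1,\theta_2$ exceed $1-\eta^2/4$, so $|\bar p(s)-P|\le2\eta$. Equation (12) then gives

$$|b(s)-P|\le2\eta+\big(1-2(1-\theta)/n\big)^{s-s_0}.$$

For $s\ge n^2$ and large $n$, this is at most $3\eta$. Since $|P_i-P|\ge5\eta$, again $|p_i(s)-b(s)|\ge\eta$.

By (11), $u_i$ thus shrinks by a factor at most $1-\eta$ at each issue in $(s_0,S)$ outside $(\sqrt n,n^2)$, and it never increases. For large $n$ it follows that

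$$\sum_{s=s_0}^{S-1}u_i(s)\le\frac{\eta^2}4\Big(\frac1\eta+n^2(1-\eta)^{\lfloor\sqrt n\rfloor-s_0}\Big)\le\frac\eta2 .$$

Now (11) gives $|p_i(S)-P_i|<\eta$ for $i=1,2$, a contradiction. Hence $p_1(s)-p_2(s)\ge8\eta$ for all $s\ge s_0$, and (a) fails. ∎

Since $1-\theta<\ln(1/\theta)$, the logarithmic condition alone covers strictly more initial states than (1).

**Remark III.1.** The second dissenter is essential. Suppose one agent faces $n-1\ge2$ identical agents, and all start with stubbornness $\theta$. By (10), the gap shrinks by a factor at most $1-(1-\theta)/n$ per issue. So the one-versus-all configuration of [4] reaches consensus for every finite $n\ge3$, even when its limit as $n\to\infty$ does not. Two dissenters trap the median between them.

### B. General networks

The key estimate uses nothing about the vote except that stubbornness does not decrease.

**Proposition III.1.** *Let $y$ satisfy (6), where each $r_i(s)\ge0$ is non-decreasing in $s$ and $R(0)\ne0$. Let $\rho\ge1$ and $N=\lfloor54\rho T\rfloor$. If $r_i(s)\le\rho$ for all $i$ and all $s<N$, then $d(N)\le d(0)/2$.*

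*Proof.* See Appendix B. ∎

No lower bound on the $r_i$ or on their ratios is required, and the constant does not depend on $n$ or $\nu$.

**Theorem III.2.** *Let Assumptions 1–2 hold and let the vote be admissible. Suppose that*

$$\varepsilon:=1-\theta_{\max}-216\,T\,c\,d(0)>0 .$$

*Then $\theta_i(s)\le1-\varepsilon$ for all $i$ and $s$, and*

$$d(s)\le 2^{\,1-\varepsilon s/(108T)}\,d(0).$$

*In particular, consensus follows from $216\,\tau c\,d(0)+\theta_{\max}<1$ on undirected networks, and from $1728\,\tau^2c\,d(0)+\theta_{\max}<1$ on directed networks.*

*Proof.* We construct issues $0=s_0<s_1<\cdots$ such that

$$u(s_j)-216\,T\,c\,d(s_j)\ge\varepsilon,\qquad d(s_j)\le2^{-j}d(0). \tag{13}$$

This holds for $j=0$. Given $s_j$, set $\rho=2/u(s_j)$, $N=\lfloor54\rho T\rfloor$ and $s_{j+1}=s_j+N$. By (5), the monotonicity of $d$ and Bernoulli's inequality,

$$u(s_{j+1})\ge u(s_j)\,(1-Nc\,d(s_j))\ge u(s_j)-108\,T\,c\,d(s_j)\ge u(s_j)/2. \tag{14}$$

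Hence $r_i(s)\le1/u(s)\le\rho$ for $s_j\le s\le s_{j+1}$. Proposition III.1, started at $s_j$, gives $d(s_{j+1})\le d(s_j)/2$. Together with (14), this yields

$$u(s_{j+1})-216\,T\,c\,d(s_{j+1})\ge u(s_j)-216\,T\,c\,d(s_j),$$

which proves (13) for $j+1$.

Since $u$ is non-increasing, $u(s)\ge\varepsilon$ for all $s$. Consequently $s_{j+1}-s_j\le108T/\varepsilon$, and (13) gives the stated rate. The last assertion follows from Lemma II.1. ∎

The quantity in (13) is a reweighted form of the linear Lyapunov function of [4]. Here it is evaluated only at issues spaced far enough apart for the network to mix.

### C. Worst case: two entrenched camps

We call the network *mirror-symmetric* if any two agents are exchanged by a permutation $\varphi$ with $\varphi\circ\varphi=\mathrm{id}$ and $w_{\varphi(k)\varphi(l)}=w_{kl}$ for all $k,l$. Such a matrix $W$ is symmetric. Every undirected Cayley graph of an abelian group is an example, since $k\mapsto i+j-k$ exchanges $i$ and $j$.

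**Theorem III.3.** *Let Assumption 1 hold. Suppose either that the vote is the midrange, or that the vote is the median and the network is mirror-symmetric. Let $d\in(0,1]$ and $\theta\in(0,1)$ satisfy*

$$\tau c\,d\ge48\,\frac{1-\theta}{\theta}.$$

*Then there is an initial state with $d(0)=d$ and $\Theta(0)=\theta I$ for which $d(s)\ge2d/3$ at all issues.*

*Proof.* Choose $f$ attaining (7), shifted so that $\max_i f_i=-\min_i f_i=\tau/2$. Since $\nu(Lf)=0$ and $\operatorname{osc}(Lf)\le1$, we have $Lf\le\mathbf 1$. Write $y(s)=\frac12(\mathbf 1+d\,z(s))$ and take $z_i(0)=\operatorname{sgn}f_i$. Then $z$ satisfies (6) and stays in $[-1,1]^n$.

Consider first the midrange vote. Suppose there is a first issue $S$ at which $\max_i z_i<2/3$ or $\min_i z_i>-2/3$. By symmetry, assume the former. Let $A=\{i:f_i>0\}$. For $i\in A$, let $S_i\le S$ be the first issue at which $z_i<2/3$.

Before $S$, the midrange of $z$ is at most $1/6$. Hence $\delta_i(s)\ge d/4$ for $s<S_i$, and (4) gives

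$$r_i(s)\ge1/\alpha_s\quad(s<S_i),\qquad \alpha_s:=\frac{1-\theta}\theta\Big(1-\frac{cd}4\Big)^s. \tag{15}$$

Define the running minima $\ell_j(s)=\min_{s'\le s}z_j(s')$ for all agents $j$. We claim that, for $i\in A$ and $s\ge0$,

$$(L\ell(s+1))_i\ge r_i(s)\,(\ell_i(s)-\ell_i(s+1))\ge0. \tag{16}$$

If $\ell_i(s+1)<\ell_i(s)$, then $\ell_i(s+1)=z_i(s+1)$. By (2) and (6), the left side is at least $r_i(s)(z_i(s)-z_i(s+1))$, which gives (16). If $\ell_i(s+1)=\ell_i(s)$, then (2) gives $(L\ell(s+1))_i\ge(L\ell(s))_i$. This is nonnegative by induction, because $\ell_i(0)=1$ is a largest entry of $\ell(0)$.

Put $h=\sum_{s<S}\alpha_s\,\ell(s+1)$. By (15) and (16),

$$(Lh)_i\ge1-\ell_i(S_i)>\tfrac13\qquad(i\in A).$$

On the other hand,

$$\operatorname{osc}h\le2\sum_{s<S}\alpha_s<\frac{8(1-\theta)}{\theta cd}\le\frac\tau6 .$$

Since $L(f-3h)$ is negative on $A$, a maximizer $j$ of $f-3h$ lies outside $A$, so $f_j\le0$. For a maximizer $i$ of $f$ we obtain

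$$\tau/2\le f_i-f_j\le3(h_i-h_j)<\tau/2 .$$

This contradiction shows that $S$ does not exist, and so $d(s)\ge2d/3$ for all $s$.

For the median vote, take a symmetry $\varphi$ exchanging a maximizer and a minimizer of $f$. Replace $f$ by $(f-f\circ\varphi)/2$, which still attains (7). By induction, using the uniqueness in (3), $z_{\varphi(i)}(s)=-z_i(s)$ and $\theta_{\varphi(i)}(s)=\theta_i(s)$ for all $i$ and $s$. The median and the midrange then coincide along the trajectory, so the preceding argument applies. ∎

Let $\kappa(W)$ be the infimum of the numbers $\kappa\ge0$ such that $\kappa\,c\,d(0)+\theta_{\max}<1$ guarantees consensus for all gains, initial states and admissible votes. Define $\kappa_{\rm med}(W)$ in the same way for the median vote alone.

**Corollary III.1.** *Every connected undirected network satisfies*

$$\tau/48\le\kappa(W)\le216\,\tau .$$

*On connected mirror-symmetric networks, the same bounds hold for $\kappa_{\rm med}(W)$.*

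*Proof.* The upper bound is Theorem III.2. If $\kappa<\tau/48$, choose $\theta\in(48\kappa/\tau,1)$ so close to $1$ that $d:=48(1-\theta)/(\theta\tau)\le1$, and let $c=1$. Then $\kappa cd+\theta<1$, while Theorem III.3 gives a state that does not lead to consensus. ∎

**Remark III.2.** The proof of Theorem III.2 uses only $0\le\delta_i(s)\le d(s)$. It therefore covers agents who perceive different results of the same vote, a possibility discussed in [4]. In that wider model, the order $\tau^2$ is needed for some directed networks.

Take the directed cycle $(Wy)_j=y_{j+1}$ with even $n\ge4$, for which $\tau\le n/2$. Let $\psi=2\pi/n$, $y_j(0)=\frac12(1+d\cos j\psi)$ and $\delta_i(s)=d(s)/2$, and give all agents the same odds $r(0)\ge1$. The opinions remain a sinusoid, whose amplitude is at most $d(s)$. At each issue the amplitude is multiplied by

$$\frac{r(s)}{|r(s)+1-e^{\mathrm i\psi}|}\ge1-\frac{\psi^2}{r(s)}.$$

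While the amplitude is at least $d/4$, we have $r(s)\ge r(0)(1-cd/8)^{-s}$. If $r(0)\,cd\ge16\psi^2$, the terms $\psi^2/r(s)$ then sum to at most $1/2$, so by induction the amplitude never falls below $d/4$. Letting $r(0)\to\infty$ shows that the coefficient of $c\,d(0)$ must be at least $1/(16\psi^2)\ge\tau^2/(16\pi^2)$.

## IV. Examples

### A. Opinions spanning the whole interval

Let $c=d=1$ on the complete graph, so that (1) is never satisfied.

For $\theta=0.42$, recursion (9) gives $x_3\approx0.2111$ and $q_3\approx0.1914$. Thus $x_3<\ln(1/(1-q_3))\approx0.2125$, and the logarithmic condition applied from step 3 gives $x_s\to0$. For $\theta=0.43$ we find $x_4\approx0.1834>q_3\approx0.1791$, so condition (c) fails.

By Theorem III.1, $\theta_{\max}\le0.42$ guarantees consensus for all initial opinions and all group sizes, and $\theta_{\max}\le0.43$ does not.

### B. Sparse networks

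Let each agent weight its neighbors equally. Corollary III.1, Remark II.1 and standard mixing times [13] give the following orders for the median vote.

| Network | Order of $\kappa_{\rm med}(W)$ |
|---|---|
| Complete graph | $1$ |
| Hypercube $\{0,1\}^m$, $m\ge2$ | $m\log m$ |
| Two-dimensional square torus with $n$ agents | $n$ |
| Cycle with $n$ agents | $n^2$ |

In particular, (1) is not sufficient on general graphs. On the hypercube $1/\gamma=m/2$, so the inverse spectral gap cannot replace $\tau$ in Theorem III.2, whatever the absolute constant.

## V. Conclusion and future work

On an undirected network, consensus is guaranteed under all admissible votes when the product of the gain, the initial spread and the mixing time is small compared with $1-\theta_{\max}$. No coefficient of smaller order gives such a guarantee. On uniformly weighted complete graphs, the guarantee covering all group sizes is now known exactly.

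Several questions remain. The constants $216$ and $48$ have not been optimized, and Theorems III.2 and III.3 match in order only when $\theta_{\max}$ is bounded away from zero. For the median vote on networks without symmetry, we have proved sufficiency but not optimality. On directed networks with a common vote result, the best coefficient lies between the orders $\tau$ and $\tau^2$, and we have not determined it.

## Appendix

### A. Proofs of Lemmas II.1 and II.2

*Lemma II.1.* On an undirected network, $\langle f,Lg\rangle$ is a symmetric positive semidefinite form, so $K=1$. Also, $Lf=\gamma f$ for some non-constant real $f$, and (7) gives $1\le\tau\gamma$. Hence $T=\tau$.

In general, let $F(A)=\sum_{i\in A,\,j\notin A}\nu_iw_{ij}$. Stationarity gives $F(A)=F(A^c)$. Cheeger's inequality [13, Ch. 13] states that

$$\gamma\ge\Phi^2/2,\qquad \Phi=\min_{0<\nu(A)\le1/2}F(A)/\nu(A).$$

Here it is applied to the reversible chain $(W+W^*)/2$, with $W^*$ the adjoint of $W$, which has the same $\mathcal E$ and $F$.

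Solve $Lf=\mathbf 1_A-\nu(A)\mathbf 1$, so that $\operatorname{osc}f\le\tau$. Then

$$\nu(A)(1-\nu(A))=\langle\mathbf 1_A,Lf\rangle=\sum_{i\notin A,\,j\in A}\nu_iw_{ij}f_j-\sum_{i\in A,\,j\notin A}\nu_iw_{ij}f_j\le\tau F(A).$$

Thus $\Phi\ge1/(2\tau)$ and $1/\gamma\le8\tau^2$.

Next, Jensen's inequality gives $\|Lg\|^2\le2\mathcal E(g)$. Since $\nu(Lg)=0$,

$$\langle f,Lg\rangle^2\le\operatorname{Var}f\cdot\|Lg\|^2\le\frac2\gamma\,\mathcal E(f)\,\mathcal E(g).$$

So $K\le4\tau+1\le6\tau$, and $T\le8\tau^2$. The bound $T\ge\tau$ follows from $K\ge1$. ∎

*Lemma II.2.* Solve $Lf=\nu(G)\mathbf 1-\mathbf 1_G$, so that $\operatorname{osc}f\le\tau$. The vector $h=g-\beta f/\nu(G)$ satisfies $h_i\le(Wh)_i$ outside $G$. A maximum of $h$ at some $i\notin G$ is therefore shared by every $j$ with $w_{ij}>0$. By strong connectivity, $h$ attains its maximum at some $j\in G$. Hence $g_i\le g_j+\beta(f_i-f_j)/\nu(G)$ for all $i$. ∎

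### B. Proof of Proposition III.1

We may assume $d(0)>0$. Equation (6) is invariant under affine changes of the opinion scale, so we normalize to $d(0)=2$ and $y(s)\in[-1,1]^n$. Set

$$\sigma=\lceil24\rho T/K\rceil,\qquad k=K\sigma .$$

Since $\rho T/K\ge\tau\ge\frac12$, we have $\sigma\le26\rho T/K$. Therefore

$$\sigma\ge24\rho\tau,\qquad k\ge24\rho/\gamma,\qquad 2k+1\le N. \tag{17}$$

For $0\le s\le2k$, write

$$v(s)=y(s)-y(s+1),\qquad M(s)=\nu(r(s)),\qquad Q(s)=\langle v(s),R(s)v(s)\rangle .$$

The sequence $M$ is non-decreasing, with values in $(0,\rho]$.

*Step 1: total disagreement.* By (6) and the inequality $2b(a-b)\le a^2-b^2$,

$$2\,\mathcal E(y(s+1))\le\sum_i\nu_ir_i(s)\big(y_i(s)^2-y_i(s+1)^2\big).$$

Since $r_i$ is non-decreasing and $y_i^2\le1$, summation by parts gives, for $m\le2k$,

$$\sum_{s=0}^{m}r_i(s)\big(y_i(s)^2-y_i(s+1)^2\big)\le r_i(0)+\sum_{s=1}^m\big(r_i(s)-r_i(s-1)\big)=r_i(m).$$

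Consequently

$$\sum_{s=1}^{m}\mathcal E(y(s))\le M(m)/2\qquad(1\le m\le2k). \tag{18}$$

*Step 2: weighted size of the increments.* For $1\le s\le2k$, let $B(s)=\langle v(s),Ly(s)\rangle$. Applying (6) at issues $s$ and $s-1$ gives

$$B(s)=Q(s)+\mathcal E(v(s))=\langle v(s),R(s-1)v(s-1)\rangle .$$

By Cauchy–Schwarz and $R(s-1)\le R(s)$, we get $B(s)^2\le Q(s)Q(s-1)$. In particular $2B(s)\le Q(s)+Q(s-1)$, that is,

$$2\,\mathcal E(v(s))\le Q(s-1)-Q(s). \tag{19}$$

Suppose $Q(k)>0$. For $1\le s\le k$ we then have $B(s)\ge Q(s)>0$, and (8) shows that $\mathcal E(v(s))$ and $\mathcal E(y(s))$ are positive. It follows that

$$\frac1{Q(s)}-\frac1{Q(s-1)}\ge\frac{B(s)^2-Q(s)^2}{Q(s)B(s)^2}\ge\frac{2\,\mathcal E(v(s))}{B(s)^2}\ge\frac{2}{K^2\,\mathcal E(y(s))},$$

where the last inequality is (8). By Cauchy–Schwarz and (18), $\sum_{s=1}^k1/\mathcal E(y(s))\ge2k^2/M(k)$. Summing over $s$ therefore yields

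$$Q(k)\le\frac{K^2M(k)}{4k^2}=\frac{M(k)}{4\sigma^2}. \tag{20}$$

This also holds when $Q(k)=0$.

*Step 3: removing the weights.* Let $k<s\le2k$. By (6), $\langle r(s),v(s)\rangle=\nu(Ly(s+1))=0$. The entries of $\mathbf 1-r(s)/\rho$ lie in $[0,1]$, so

$$\nu(v(s))^2=\langle\mathbf 1-r(s)/\rho,\ v(s)\rangle^2\le(1-M(s)/\rho)\,\|v(s)\|^2 .$$

Since $M(k)\le M(s)$, this gives

$$\frac{M(k)}\rho\,\|v(s)\|^2\le\operatorname{Var}v(s)\le\frac{\mathcal E(v(s))}\gamma .$$

We sum over $s$ and use (19) and (20). The factor $M(k)$, which may be arbitrarily small, cancels:

$$\sum_{s=k+1}^{2k}\|v(s)\|^2\le\frac{\rho\,Q(k)}{2\gamma M(k)}\le\frac{\rho}{8\gamma\sigma^2}. \tag{21}$$

*Step 4: a large set of agents in near agreement.* By (18) and (21),

$$\sum_{s=k+1}^{2k}\Big(\frac{\operatorname{Var}y(s)}\sigma+\sigma\|v(s)\|^2\Big)\le\frac{\rho}{2\gamma\sigma}+\frac{\rho}{8\gamma\sigma}=\frac{5\rho}{8\gamma\sigma}.$$

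Split the range of summation into $K$ blocks of $\sigma$ consecutive issues. Some block $\{a,\dots,b-1\}$, with $b=a+\sigma\le2k+1$, contributes at most $5\rho/(8\gamma k)$. By (17), this is at most $5/192$.

Let $s_*$ minimize $\operatorname{Var}y(s)$ on this block, and put

$$\zeta=\nu(y(s_*)),\qquad \omega_i=|y_i(s_*)-\zeta|+\sum_{s=a}^{b-1}|v_i(s)| .$$

Then

$$\|\omega\|^2\le2\operatorname{Var}y(s_*)+2\sigma\sum_{s=a}^{b-1}\|v(s)\|^2\le\frac5{96}<\frac1{18}.$$

By Markov's inequality, the set $G=\{i:\omega_i\le1/3\}$ has $\nu(G)\ge1/2$. By construction,

$$|y_i(s)-\zeta|\le1/3\qquad(i\in G,\ a\le s\le b). \tag{22}$$

*Step 5: extension to all agents.* For $a\le s\le b$, define $g_i(s)=\max_{s\le s'\le b}y_i(s')$, which is non-increasing in $s$. Fix $i$ and $a\le s<b$, and choose $s'\in\{s+1,\dots,b\}$ with $y_i(s')=g_i(s+1)$. Since $g(s+1)\ge y(s')$, relations (2) and (6) give

$$(Lg(s+1))_i\le r_i(s'-1)\big(y_i(s'-1)-y_i(s')\big)\le\rho\,\big(g_i(s)-g_i(s+1)\big).$$

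The last step uses $y_i(s'-1)\le g_i(s)$ and $g_i(s)-g_i(s+1)\ge0$.

Let $\bar g=\sigma^{-1}\sum_{s=a+1}^bg(s)$. Telescoping and (17) give

$$(L\bar g)_i\le\frac{2\rho}\sigma\le\frac1{12\tau}\quad\text{for all }i .$$

Moreover $y(b)\le\bar g$, and (22) gives $\bar g_i\le\zeta+1/3$ on $G$. Lemma II.2 now yields

$$\max_iy_i(b)\le\zeta+\tfrac13+\tfrac16=\zeta+\tfrac12 .$$

The same argument applied to $-y$ gives $\min_iy_i(b)\ge\zeta-\frac12$. Therefore $d(N)\le d(b)\le1=d(0)/2$. ∎
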